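# Sorting Entropy by Linear Maps: Stable Sparse Recovery from K polylog(n) Explicit Hadamard Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for generalized orthogonal matching pursuit (gOMP) with nearly linearly many measurements usually rely on random matrices. For every power of two n and every sparsity K, we construct deterministically a set of K polylog(n) rows of the Walsh–Hadamard matrix from which all K-sparse signals can be recovered, with noise amplified by a factor polylog(n). A deterministic decoder gives an ℓ₁/ℓ₁ approximation of any real signal in K polylog(n) arithmetic operations per bit of accuracy. With NK polylog(n) rows, gOMP selecting N indices per iteration is stable in the same sense. The main tool is a family of polylog(n) linear hash maps that loses only O(log log n) bits of entropy. The same construction yields lossless expanders whose overhead is (log n)^{O((log log log n)²)}. We do not prove the two-sided ℓ₂ restricted isometry property, and we do not treat the cyclic Fourier transform.**

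***Index Terms*—Compressive sensing, gOMP, deterministic sampling, sparse Walsh–Hadamard transform, lossless expander**

## I. Introduction

Greedy pursuits reconstruct a K-sparse vector $\mathbf x\in\mathbb R^n$ from measurements

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\qquad \mathbf\Phi\in\mathbb R^{m\times n}.\tag{1}$$

The gOMP algorithm starts from an empty list $T^0$ and the residual $\mathbf r^0=\mathbf y$. Iteration $k$ adds the $N$ columns most correlated with $\mathbf r^{k-1}$, computes the least squares estimate $\mathbf x^k$ on the enlarged list $T^k$, and sets $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k$.

Wang, Kwon and Shim [1], [2], following Zhang [3], analyzed gOMP under the restricted isometry property (RIP) with an absolute constant. Their aim was stable recovery with a measurement size nearly linear, rather than quadratic, in $K$. Random matrices supply the required RIP, and so do $K\,\mathrm{polylog}(n)$ random rows of a Fourier or Hadamard matrix [4], [5].

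Much less is known without randomness. Explicit RIP matrices with subquadratic size were found in [6], and the recent construction [7] reaches $m=K^{3/2+o(1)}$. Selecting Fourier or Hadamard rows by coherence costs $O(K^2\log n)$ rows [8]. The closest earlier result is due to Cheraghchi and Indyk [9]. For each fixed $a>0$, they obtain $\ell_1/\ell_1$ recovery from Hadamard measurements with $K^{1+a}(\log n)^{O(1/a)}$ samples and time. They identify $K\,\mathrm{polylog}(n)$ as the goal, and the known linear hash families as the obstacle.

This paper removes that obstacle. Its contributions are as follows.

1) We construct $\mathrm{polylog}(n)$ linear maps into about $K$ buckets such that every set of $K$ indices occupies $K/\mathrm{polylog}(n)$ buckets on average. A variant is almost injective on every such set, with overhead $(\log n)^{O((\log\log\log n)^2)}$.

2) For $n$ a power of two, we obtain $K\,\mathrm{polylog}(n)$ explicit Hadamard rows that allow $\ell_2$-stable recovery with polylogarithmic noise amplification. We also give a deterministic $\ell_1/\ell_1$ decoder costing $K\,\mathrm{polylog}(n)$ operations per bit of accuracy, and a guarantee for gOMP with $NK\,\mathrm{polylog}(n)$ rows.

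Several ideas are borrowed. Condensing with a constant seed goes back to Barak et al. [10]. Li and Zhong [11] made such condensers linear by combining dimension expanders with the polynomial Freiman–Ruzsa theorem, and Lemma A.1 is a version of their argument. Keeping surplus bits in an invertible map appears in [12]. Our error-correcting schedule is inspired by the AKS sorting network [13], and the exponential potential by biased shuffling [14]. Combining hashing with noise reduction at each scale follows [15]. The new step is the way the constant-seed maps are composed, which keeps both the total seed and the entropy loss at $O(\log\log n)$.

Section II collects the tools and Section III states the results. Sections IV and V prove the two theorems, and Section VI concludes.

Throughout, $n=2^\ell$ with $\ell\ge4$, and coordinates are indexed by $\mathbb F_2^\ell$. Logarithms are binary, a prime on a matrix denotes its transpose, and $a_+=\max\{a,0\}$. We write $\sigma_K(\mathbf x)$ for the $\ell_1$ error of best K-term approximation. For $\Omega\subseteq\mathbb F_2^\ell$ with $|\Omega|=m$, put

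$$\mathbf\Phi_\Omega=m^{-1/2}\big((-1)^{\langle\omega,j\rangle}\big)_{\omega\in\Omega,\ j\in\mathbb F_2^\ell}.$$

A *seeded map* is an $\mathbb F_2$-linear map chosen by a uniform bit string, called its seed. Its matrix must be computable from the seed in time polynomial in the dimensions and the seed length. The measurement matrices use all seeds, so they are deterministic.

## II. Preliminaries

We use four published results.

*Lemma 2.1:*

a) ([16], in the linear form [9, Theorem 12].) For $1\le h\le\ell$ and $0<\eta\le1/2$, there is a seeded map $\pi$ on $\mathbb F_2^\ell$ with $O(\log(\ell/\eta))$ seed bits and at most $3h/2+O(\log(\ell/\eta))$ output bits such that $\mathbb E|\pi(S)|\ge(1-\eta)|S|$ whenever $|S|\le2^h$.

b) (Dimension expanders [17].) There is an absolute $c_0>0$ such that, for all large $L$, an explicit list of $O(1)$ linear maps $V_i$ on $\mathbb F_2^L$ satisfies $\dim\sum_iV_iW\ge(1+c_0)\dim W$ for every subspace $W$ with $\dim W\le L/2$.

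c) (Polynomial Freiman–Ruzsa theorem [18].) If $\emptyset\ne A\subseteq\mathbb F_2^L$ and $|A+A|\le R|A|$, then $A$ is covered by $2R^{12}$ cosets of a subspace of size at most $|A|$.

d) (Path lemma [19, Corollary 6.20].) Let a bipartite graph on $A\times B$ have density at least $1/R$, where $R\ge2$. There are $A_1\subseteq A$ and $B_1\subseteq B$, of relative sizes at least $R^{-O(1)}$, such that every pair in $A_1\times B_1$ is joined by at least $R^{-O(1)}|A||B|$ paths of length three.

For a set $Y$ of binary strings, define its *height* $H_P(Y)$ at the cut $P$ as the logarithm of the largest number of strings in $Y$ with the same first $P$ bits. For $0\le P\le L$,

$$H_{Q+P}(Y)\le\min\{H_Q(Y),\ H_{Q+L}(Y)+L-P\}.\tag{2}$$

An invertible map applied to the *window* $(Q,Q+L]$ of coordinates changes heights only at cuts strictly inside that window. Heights of subsets are always measured after the map has been applied.

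The first proposition says that a short seed moves some entropy to the left with constant probability, and rarely does much worse than an even split.

*Proposition 2.2:* There are absolute constants $c,p\in(0,1/2]$ and $L_*\ge100$ with the following property. Let $L\ge L_*$ and let $q\in[4,2^L]$ be a power of two. There is an invertible seeded map on $\mathbb F_2^{2L}$ with $2\log q+O(1)$ seed bits such that, if it acts on $(Q,Q+2L]$ and

$$H_Q(Y)\le\beta+u,\qquad H_{Q+2L}(Y)\le\beta,\qquad0\le u\le2L,$$

then $Y$ has seed-dependent subsets $Y_0,Y_1$ with $\mathbb E|Y_0|\ge(1-2/q)|Y|$, $\mathbb E|Y_1|\ge p|Y|$, and

$$H_{Q+L}(Y_\xi)\le\beta+\frac u2-\xi c\min\{u,2L-u\}+\log q+2,\qquad\xi\in\{0,1\}.$$

*Proof:* See Appendix A. ∎

Repeating this step gives an approximate sorter. Fix $\varepsilon=2^{-30}$ from now on.

*Proposition 2.3:* For $0<\delta\le\varepsilon$ there is $B=O(\log^2(1/\delta))$ such that, for every $L$, some invertible seeded map on $\mathbb F_2^L$ with $B$ seed bits has the following property. Suppose it acts on $(Q,Q+L]$, that $H_Q(Y)\le\alpha$ and $H_{Q+L}(Y)\le\beta$, and that $L/8\le P\le7L/8$. Then a seed-dependent subset of $Y$ of expected size at least $(1-\delta)|Y|$ satisfies

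$$H_{Q+P}\le\max\{\beta,\alpha-P\}+\varepsilon\big(\min\{\alpha-\beta,\ L-\alpha+\beta\}\big)_++B.\tag{3}$$

*Proof:* See Appendix B. ∎

Two features of this sorter matter. Its seed length does not depend on $L$, and its error shrinks when the window is nearly empty or nearly full.

The last lemma adapts the dyadic argument of [3], [1] to a matrix with only a lower isometry bound.

*Lemma 2.4:* Let $0<\alpha\le1$ and $I=K\lceil4\alpha^{-1}\log(2K)\ln(4K/\sqrt\alpha)\rceil$. Suppose $\mathbf\Phi$ has unit columns and $\|\mathbf{\Phi z}\|_2^2\ge\alpha\|\mathbf z\|_2^2$ for all $(K+NI)$-sparse $\mathbf z$. Then gOMP applied to (1) satisfies $\|\mathbf x^I-\mathbf x\|_2\le5\|\mathbf v\|_2/\sqrt\alpha$ for every K-sparse $\mathbf x$.

*Proof:* See Appendix C. ∎

## III. Recovery of Sparse Signals from Explicit Measurements

*Theorem 3.1 (Linear hashing with small entropy loss):* Let $0\le h\le\ell$ be an integer.

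a) There are an integer $D=\ell^{O(1)}$ and a seeded map $\pi:\mathbb F_2^\ell\to\mathbb F_2^h$ with at most $D$ seeds such that

$$\mathbb E|\pi(S)|\ge|S|/D\qquad\text{whenever }|S|\le2^h.\tag{4}$$

b) For each fixed $\eta\in(0,1/2)$ there are $\Delta=O(\log\ell\,(\log\log\ell)^2)$ and a seeded map $\pi:\mathbb F_2^\ell\to\mathbb F_2^{h+\Delta}$ with $\Delta$ seed bits such that $\mathbb E|\pi(S)|\ge(1-\eta)|S|$ whenever $|S|\le2^h$.

*Corollary 3.2:* For fixed $\eta\in(0,1/2)$ and $1\le K\le n$, there is an explicit matrix $\mathbf A$ with $K(\log n)^{O((\log\log\log n)^2)}$ rows such that $(1-2\eta)\|\mathbf x\|_1\le\|\mathbf{Ax}\|_1\le\|\mathbf x\|_1$ for all K-sparse $\mathbf x$.

*Proof:* Take $h=\lceil\log K\rceil$ and join each index $j$ to all pairs (seed, $\pi(j)$). By part b), this graph is a $(K,\eta)$ lossless expander. Its adjacency matrix, divided by the left degree, satisfies the stated inequalities [20]. ∎

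*Theorem 3.3 (Explicit Hadamard measurements):* There is an absolute constant $C$ with the following property. For every $K\ge1$, a deterministic algorithm constructs in time $K\ell^{O(1)}$ a set $\Omega$ of $m\le K\ell^C$ rows such that $\mathbf\Phi=\mathbf\Phi_\Omega$ satisfies a) and b).

a) For all $\mathbf x\in\mathbb R^n$,

$$\|\mathbf x\|_2\le\ell^C\|\mathbf{\Phi x}\|_2+\frac{\|\mathbf x\|_1}{4\sqrt K}.\tag{5}$$

b) For all real $\mathbf x,\mathbf v$ and every integer $b\ge1$, a deterministic decoder computes from (1), in $bK\ell^{O(1)}$ arithmetic operations and comparisons, a K-sparse $\mathbf z$ with

$$\|\mathbf x-\mathbf z\|_1\le6\sigma_K(\mathbf x)+2^{-b}\|\mathbf x\|_1+8\sqrt m\,\|\mathbf v\|_2.\tag{6}$$

*Corollary 3.4:* For $1\le K,N\le n$, there is an explicit set of at most $NK\ell^{O(1)}$ Hadamard rows on which gOMP, after $I=K\ell^{O(1)}$ iterations, satisfies

$$\|\mathbf x^I-\mathbf x\|_2\le10\ell^C\|\mathbf v\|_2$$

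for every K-sparse $\mathbf x$ and every $\mathbf v$. In particular, noiseless recovery is exact.

*Proof:* Take $\alpha=1/(4\ell^{2C})$ and the corresponding $I$ in Lemma 2.4. Apply Theorem 3.3 with $NI$ in place of $K$. For $4NI$-sparse $\mathbf z$, inequality (5) gives $\|\mathbf z\|_2\le2\ell^C\|\mathbf{\Phi z}\|_2$, so Lemma 2.4 applies. ∎

*Remark 1 (Approximately sparse signals):* Suppose $\|\mathbf v\|_2\le\nu$, and let $\mathbf z$ minimize the $\ell_1$ norm subject to $\|\mathbf y-\mathbf{\Phi z}\|_2\le\nu$. Then $\mathbf w=\mathbf z-\mathbf x$ obeys $\|\mathbf w\|_1\le2\sqrt K\|\mathbf w\|_2+2\sigma_K(\mathbf x)$. Hence (5) gives $\|\mathbf w\|_2\le\sigma_K(\mathbf x)/\sqrt K+4\ell^C\nu$.

*Remark 2 (Measurement size):* Any such recovery needs at least $K$ rows when $K\le n$, so Theorem 3.3 is optimal up to a power of $\log n$. That power is very large, and no practical advantage is claimed.

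*Remark 3 (Earlier hash families):* Dispersers with parameters comparable to (4) are known [21], but they are nonlinear. Linearity is what allows bucket sums to be computed from few Hadamard measurements. For part b), when $h$ is a fixed power of $\ell$, the earlier bounds that we know for the sum of seed length and excess output length are of order $\log^2\ell$ or larger, even for nonlinear maps [12], [16], [21].

## IV. Proof of Theorem 3.1

### A. Sketch of Proof

Lemma 2.1a) reduces the problem to a set $S\subseteq\mathbb F_2^{2h}$ with $|S|\le2^h$. We want to move the entropy of $S$ into the first $h$ bits.

We sort a window centered at position $h$ and halve its width in each round. Each sorting step leaves some entropy too far to the right, and some missing entropy too far to the left. Further sorters on both sides carry these errors back toward the center. They act on disjoint windows, so they can share one seed. There are $O(\log h)$ rounds, and in part a) each uses $O(1)$ seed bits.

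The maps never depend on $S$. Only the analysis labels and discards strings.

### B. Labels and Layers

Let $S\subseteq\mathbb F_2^{2h}$, $|S|\le2^h$ and $h\ge32$. Put

$$a_j=\lfloor h/2^j\rfloor,\qquad P_j^\pm=h\pm a_j,$$

and let $J\le\log h$ be the first index with $a_J<32$. The *excess* of a set $Y$ at a cut $P$ is $H_P(Y)-(h-P)_+$.

A *label* $g_j^\pm$ assigns a nonnegative integer to each surviving string. It is *valid with slack $\tau$* if every level set $\{g_j^\pm=v\}$ has excess at most $v+\tau$ at $P_j^\pm$. Discarding strings preserves validity, and $g_0^\pm=0$ is always valid.

At each time we keep labels on an index set $\mathcal J_k=\{1\le j\le k:\ j\equiv k\bmod2\}$. Initially $k=0$ and $\tau=0$. There are two kinds of layer. Each uses Proposition 2.3 with one fresh seed.

*Central layer, from $\mathcal J_s$ to $\mathcal J_{s+4}$, where $s<J$.* Apply the sorter to $(P_s^-,P_s^+]$. Split the survivors according to $(v,w)=(g_s^-,g_s^+)$. For each class, use (3) with

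$$\alpha=a_s+v+\tau,\qquad\beta=w+\tau,\qquad L=2a_s$$

at the four cuts $P_{s+2}^\pm$ and $P_{s+4}^\pm$. Keep the intersection of the four subsets. This discards an expected fraction at most $4\delta$. The remaining part has excess at most $v+w+\varepsilon a_s+\tau+B$ at each of the four cuts. Give it the label

$$2(v+w)+\lfloor2\varepsilon a_s\rfloor\tag{7}$$

at each of them.

*Side layer, from $\mathcal J_k$ to $\mathcal J_{k-1}$, where $k\le J+3$.* For each $j\in\mathcal J_{k-1}$ and each sign, apply the sorter to the window between $P_{j-1}^\pm$ and $P_{j+1}^\pm$. These windows are disjoint. Both $a_{j-1}-a_j$ and $a_j-a_{j+1}$ are at least $a_{j-1}/6$, so Proposition 2.3 applies at $P_j^\pm$.

For each window separately, split the survivors according to $(v,w)=(g_{j-1}^\pm,g_{j+1}^\pm)$. We will ensure that

$$w\le a_j-a_{j+1}.\tag{8}$$

The parameters in (3) are then as follows.

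| Side | $\alpha$ | $\beta$ | $P$ |
|---|---|---|---|
| $+$ | $w+\tau$ | $v+\tau$ | $a_j-a_{j+1}$ |
| $-$ | $a_{j-1}+v+\tau$ | $a_{j+1}+w+\tau$ | $a_{j-1}-a_j$ |

On either side, (3) and (8) show that the selected subset has excess at most $v+\varepsilon w+\tau+B$ at $P_j^\pm$. Call the rest of the class its *failures*. By (2), they have excess at most $w+\tau$. Set

$$g_j^\pm=\begin{cases}2v+\lfloor2\varepsilon w\rfloor&\text{on the selected subset},\\2v+2w&\text{on the failures}.\end{cases}\tag{9}$$

Averaged over the class and the seed, this label is at most $2v+4\varepsilon w$, because $\delta\le\varepsilon$.

*Validity of the new labels.* In either layer, a label value $g$ is given to at most $(g+1)/\varepsilon$ parts. Each has excess at most $(g+1)/2+\tau+B$. Since $\log(g+1)\le g/2+1$, their union has excess at most $g+\tau+B+34$. Thus each layer increases the slack by at most $B+34$.

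### C. Proof of Part a)

Take $\delta=\varepsilon$, so that $B$ is an absolute constant. For each survivor, define

$$\Psi=\sum_{j\in\mathcal J_k}64^{-j}(g_j^++g_j^-).$$

Round $s$, for $s=0,\dots,J-1$, consists of one central layer followed by three side layers. It takes $\mathcal J_s$ to $\mathcal J_{s+1}$. We maintain the invariant that, after $s$ rounds, every survivor satisfies

$$\Psi\le\varepsilon a_s64^{-s}.\tag{10}$$

This is trivial for $s=0$. Assume it holds at the start of round $s$. Then $g_s^-+g_s^+\le\varepsilon a_s$, so each label (7) is at most $4\varepsilon a_s$. After the central layer,

$$\Psi\le2\varepsilon a_s64^{-s}.\tag{11}$$

As long as (11) holds, every current label is at most $2\varepsilon64^4a_s=a_s/32\le a_{s+4}$. Since $a_{s+4}\le a_{j+1}\le a_j-a_{j+1}$ for $j\le s+3$, this gives (8).

Suppose all survivors satisfy $\Psi\le\Psi_*$ before a side layer. By (9) and linearity of expectation, the new potential, averaged over survivors and seeds, is at most

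$$\left(\frac2{64}+4\varepsilon\cdot64\right)\Psi_*\le\frac3{64}\Psi_*.\tag{12}$$

No independence between windows is needed here. Discard the strings whose new potential exceeds $6\Psi_*/64$. By Markov's inequality, at least half survive in expectation. The bound (11) is preserved, and after three side layers

$$\Psi\le2(6/64)^3\varepsilon a_s64^{-s}\le\varepsilon a_{s+1}64^{-s-1}.$$

This proves (10) for $s+1$.

Let $Y$ be the final set of survivors. Conditionally on the past, each layer keeps at least half of its input in expectation, so $\mathbb E|Y|\ge2^{-4J}|S|$. Also, (10) gives $g_J^+\le\varepsilon a_J<1$, so $g_J^+=0$. By validity and (2),

$$H_h(Y)\le\tau+32,\qquad\tau\le4J(B+34).\tag{13}$$

Output the first $h$ bits. The resulting map uses $4JB=O(\log h)$ seed bits, and the expected size of the image of $S$ is at least $2^{-4J-\tau-32}|S|\ge|S|/h^{O(1)}$.

Finally, consider $S\subseteq\mathbb F_2^\ell$. If $h\ge C_1\log\ell$ for a large constant $C_1$, first apply Lemma 2.1a) with $\eta=1/2$, pad its output to $2h$ bits, and then apply the map above. If $h<C_1\log\ell$, any map satisfies (4) with $D\ge\ell^{C_1}$. ∎

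### D. Proof of Part b)

For $h<C_1\log\ell$, where $C_1$ now depends on $\eta$, Lemma 2.1a) suffices. Otherwise, use it with error $\eta/3$ to reduce to $2h$ bits.

Run the same rounds, but discard all failures. Then (12) holds for each survivor individually, so Markov's inequality is not needed. Only $O(J^2)$ cuts are treated in total. We can therefore choose $\delta$ of order $\eta/J^2$ so that the expected discarded fraction is at most $\eta/3$. Now $B=O((\log\log\ell)^2)$, and (13) still holds.

At most $2^{\tau+32}$ survivors share any prefix of length $h$. Append to this prefix the output of an independent map from Lemma 2.1a), with entropy parameter $\min\{\tau+32,2h\}$ and error $\eta/3$. Applying that lemma to each prefix class shows that the expected image size is at least $(1-\eta/3)^3|S|\ge(1-\eta)|S|$. The seed length and the appended length are both $O(JB+\log\ell)$. ∎

## V. Proof of Theorem 3.3

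### A. Bucket Sums from Hadamard Measurements

Fix $h$ and $0<\gamma\le1$, and take a power of two $q\in[\ell/\gamma,2\ell/\gamma]$. For $\lambda\in\mathbb F_q$, define the $\mathbb F_2$-linear map

$$\psi_\lambda(j)=\sum_{k=1}^\ell j_k\lambda^{k-1}.$$

Two distinct indices collide for at most a fraction $\gamma$ of the values of $\lambda$.

For each $\pi$ from Theorem 3.1a), put $f=(\pi,\psi_\lambda)$. For $e$ equal to $0$ or a standard basis vector $e_k$ of $\mathbb F_2^\ell$, define

$$Z_{f,e}(a)=\sum_{j:f(j)=a}(-1)^{\langle e,j\rangle}x_j.$$

The Hadamard transform of $Z_{f,e}$ at $\omega$ equals the Hadamard transform of $\mathbf x$ at $f'\omega+e$. Thus fast transforms compute all these sums from an explicit set $\Omega(h,\gamma)$ of at most $(\ell+1)D2^hq^2$ rows.

Call a fiber of $\pi$ a *bucket*. For $i$ in a bucket $F$, the estimate $\tilde x_i=q^{-1}\sum_\lambda Z_{f,0}(f(i))$ satisfies

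$$|\tilde x_i-x_i|\le\frac1q\sum_\lambda\ \sum_{j\ne i:\,f(j)=f(i)}|x_j|\le\gamma\|\mathbf x_F\|_1.\tag{14}$$

Moreover, let $|S|\le2^h$. Applying (4) to $\{i\in S:|x_i|>t\}$ and integrating over $t>0$ gives

$$\mathbb E_\pi\sum_F\|\mathbf x_F\|_\infty\ge\|\mathbf x_S\|_1/D.\tag{15}$$

We take $\Omega$ to be the union of the sets specified in the next two subsections. Since $\mathbf{\Phi\Phi}'=(n/m)\mathbf I$, for any $\mathbf v$ the vector $\mathbf d=(m/n)\mathbf\Phi'\mathbf v$ satisfies

$$\mathbf{\Phi d}=\mathbf v,\qquad\|\mathbf d\|_2\le\|\mathbf v\|_2,\qquad\|\mathbf d\|_1\le\sqrt m\,\|\mathbf v\|_2.\tag{16}$$

### B. Proof of (5)

Let $R=16(\ell+1)K$. For each $t=2^h\le\min\{R,n\}$, include $\Omega(h,\gamma)$ with $\gamma=D^{-1}\sqrt{t/R}$. Each of these sets has $K\ell^{O(1)}$ elements.

Suppose first that $\mathbf{\Phi x}=\mathbf0$. All the estimates vanish, so (14) and (15) give $\|\mathbf x_S\|_1\le D\gamma\|\mathbf x\|_1$ for $|S|\le t$. Hence the $t$-th largest magnitude $x_t^*$ satisfies

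$$x_t^*\le\|\mathbf x\|_1/\sqrt{tR}.$$

For $t>R$, the same bound follows from $x_t^*\le\|\mathbf x\|_1/t$. Therefore

$$\|\mathbf x\|_2^2\le\sum_{h=0}^\ell2^h(x^*_{2^h})^2\le\frac{\|\mathbf x\|_1^2}{16K}.$$

For general $\mathbf x$, take $\mathbf v=\mathbf{\Phi x}$ in (16) and apply this bound to $\mathbf x-\mathbf d$. We get

$$\|\mathbf x\|_2\le\Big(1+\tfrac14\sqrt{m/K}\Big)\|\mathbf{\Phi x}\|_2+\frac{\|\mathbf x\|_1}{4\sqrt K},$$

which implies (5). ∎

### C. Proof of (6)

Include $\Omega(h,\gamma)$ with $h=\min\{\ell,\lceil\log2K\rceil\}$ and $\gamma=1/(100D)$. Assume first that $\mathbf v=\mathbf0$. Given a sparse estimate $\mathbf z$, we can compute all bucket sums of $\mathbf w=\mathbf x-\mathbf z$ by subtraction. One decoding step is as follows.

1) For each $f$ and $a$, form a candidate index whose $k$-th bit is 1 exactly when $Z_{f,e_k}(a)Z_{f,0}(a)<0$. Keep it if $f$ maps it to $a$.

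2) For each $\pi$ and each bucket, retain a candidate with the largest $|\tilde w_i|$, if there is one. Let $\mathbf u_\pi$ have the entries $\tilde w_i$ at the retained indices and zeros elsewhere.

3) Add to $\mathbf z$ a vector $\mathbf u=\mathbf u_\pi$ of largest $\ell_1$ norm.

If $i\in F$ and $|w_i|>\gamma\|\mathbf w_F\|_1$, then by (14) some $\lambda$ makes the interference smaller than $|w_i|$. Step 1 then finds $i$. Consequently,

$$\|\mathbf u_\pi\|_1\ge\sum_F\|\mathbf w_F\|_\infty-\gamma\|\mathbf w\|_1.$$

The total estimation error in $\mathbf u_\pi$ is at most $\gamma\|\mathbf w\|_1$. Together with (15), this shows that for every $S$ with $|S|\le2^h$,

$$\begin{aligned}\|\mathbf w-\mathbf u\|_1&\le(1+3\gamma)\|\mathbf w\|_1-\|\mathbf w_S\|_1/D,\\ \|(\mathbf w-\mathbf u)_{S^c}\|_1&\le\|\mathbf w_{S^c}\|_1+\gamma\|\mathbf w\|_1.\end{aligned}\tag{17}$$

An *epoch* starts from a K-sparse $\mathbf z$, performs $3D$ steps, and keeps the $K$ largest entries of the result. Let $\rho$ be its initial $\ell_1$ error and put $\sigma=\sigma_K(\mathbf x)$. Let $S$ be the union of the initial support and the positions of the $K$ largest entries of $\mathbf x$.

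Throughout the epoch, (17) gives $\|\mathbf w\|_1\le2\rho$ and $\|\mathbf w_{S^c}\|_1\le\sigma+6D\gamma\rho$. Hence

$$\|\mathbf w-\mathbf u\|_1\le(1-1/D)\|\mathbf w\|_1+(\sigma+0.12\rho)/D.$$

After $3D$ steps the error is at most $e^{-3}\rho+\sigma+0.12\rho\le\rho/4+\sigma$. Pruning turns an error $E$ into at most $2E+\sigma$. The epoch therefore ends with error at most $\rho/2+3\sigma$.

Starting from zero, $b$ epochs give error at most $2^{-b}\|\mathbf x\|_1+6\sigma$. Since $D$ and $q$ are $\ell^{O(1)}$, each epoch costs $K\ell^{O(1)}$ operations. For general $\mathbf v$, apply this result to $\mathbf x+\mathbf d$ and use (16). This gives (6). ∎

## VI. Conclusion

For Hadamard measurements, recovery from $K\,\mathrm{polylog}(n)$ samples needs no randomness, either in choosing the rows or in fast decoding. The proof sorts the entropy of an arbitrary set using logarithmically many layers of linear maps, each with a constant seed. It does not give the two-sided $\ell_2$ RIP, constant noise amplification, the corresponding result for cyclic groups, or polylogarithmic overhead in Corollary 3.2.

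## Appendix A: Proof of Proposition 2.2

We first adjust the maps of Lemma 2.1b). For a linear map $V$ and a subspace $W$, put $\partial_VW=\dim(W+VW)-\dim W$. This is the rank of the induced map $W\to\mathbb F_2^L/W$. It is therefore subadditive in $V$, and $\partial_VW=\partial_{V'}W^\perp$.

Add the transposes to the list, and write each singular map as a sum of two invertible maps. To do so, reduce it by row and column operations to a diagonal matrix $E\ne\mathbf I$. If $G$ is the cyclic shift, then $\det(E+G)=1$ and $E=(E+G)+G$.

We obtain invertible maps $U_1=\mathbf I,U_2,\dots,U_d$, with $d=O(1)$, and an absolute $c_1>0$ such that every subspace satisfies

$$\max_i\partial_{U_i}W\ge c_1\min\{\dim W,L-\dim W\}.\tag{18}$$

By repeating maps, assume that $d+2$ is a power of two independent of $L$. Let $\Pi$ be the list of projections taking $(a,b)\in(\mathbb F_2^L)^2$ to $a$, to $b$, and to $a+U_ib$.

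*Lemma A.1:* There is an absolute $c\in(0,1/2]$ such that every nonempty $X\subseteq\mathbb F_2^{2L}$, with $u=\log|X|$, satisfies

$$\max_{\pi\in\Pi}\log|\pi(X)|\ge\frac u2+c\min\{u,2L-u\}-\frac12.$$

*Proof:* Let $M=\max_\pi|\pi(X)|$ and $R=2M^2/|X|\ge2$. Write $\lesssim$ for an inequality up to a factor $R^{O(1)}$.

View $X$ as a bipartite graph between its two coordinate projections. Their sizes lie in $[M/R,M]$, and the density is at least $1/R$. Take $A_1,B_1$ from Lemma 2.1d). A path $a,b_1,a_1,b$ gives

$$a+U_ib=(a+U_ib_1)+(a_1+U_ib_1)+(a_1+U_ib).$$

For fixed endpoints, distinct paths give distinct triples of summands, since $U_i$ is invertible. There are at most $M^3$ triples, so $|A_1+U_iB_1|\lesssim M$ for every $i$. Ruzsa's triangle inequality now gives

$$|B_1+U_iB_1|\le\frac{|B_1+A_1|\,|A_1+U_iB_1|}{|A_1|}\lesssim M.$$

Taking $i=1$ and applying Lemma 2.1c), we find a subspace $W$ with $M\lesssim|W|\le M$, one of whose cosets contains a set $B_2\subseteq B_1$ with $|B_2|\gtrsim M$. Since

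$$|B_2+U_iB_2|\ge|B_2|^2/|W\cap U_iW|,$$

we have $|W\cap U_iW|\gtrsim M$. Thus $\partial_{U_i}W=O(\log R)$ for all $i$, while $\dim W=u/2+O(\log R)$. By (18), $\min\{u,2L-u\}=O(\log R)$. The claim follows from $\log M=(u+\log R-1)/2$. ∎

*The map.* Identify $\mathbb F_2^L$ with the field of order $2^L$. Choose $\lambda,\mu$ independently from a fixed set of $q$ field elements, and choose $\pi\in\Pi$. Apply the invertible map

$$(a,b)\mapsto(\bar a,\ b+\mu\bar a),\qquad\bar a=a+\lambda b.$$

Then output $\pi$ of this pair, followed by a coordinate block that makes the whole map invertible.

We first analyze a set $X\subseteq\mathbb F_2^{2L}$ with $\log|X|=u$. Fibers below are those of the first output half within $X$.

*The subset $X_1$.* Fix $\lambda,\mu$. Call a point heavy for $\pi$ if its fiber has more than $4\cdot2^{u/2-c\min\{u,2L-u\}}$ points. The set of points heavy for all $\pi$ has fewer than $2^{u/2+c\min\{u,2L-u\}-2}$ images under each $\pi$.

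The right side of Lemma A.1 is 1-Lipschitz in $u$, so this set contains less than half of $X$. The points that are not heavy for the chosen $\pi$ therefore form a set $X_1$ of expected relative size at least $p=1/(2d+4)$.

*The subset $X_0$.* Fix $\pi$. If it is the first coordinate, vary $\lambda$. Otherwise fix $\lambda$ and vary $\mu$. In either case, any two of the resulting $q$ maps together determine $(a,b)$.

For each of these maps, consider the points in fibers larger than $q2^{u/2}$. They have at most $2^{u/2}/q$ images. Any two such sets therefore meet in at most $|X|/q^2$ points, so their sizes sum to at most $2|X|$. The complementary set $X_0$ has expected relative size at least $1-2/q$.

Both fiber bounds are nondecreasing in $u$, so they also hold when $|X|\le2^u$.

*General $Y$.* Within each class having a common prefix of length $Q$, list the strings so that those with equal windows are consecutive. Deal them cyclically into $\lceil2^{\beta+1}\rceil\le2^{\beta+2}$ piles. Each pile has distinct windows and at most $\lceil2^{u-1}\rceil\le2^u$ strings. Apply the preceding analysis to each pile and take unions. This adds at most $\beta+2$ to the logarithm of each fiber bound. ∎

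## Appendix B: Proof of Proposition 2.3

Put $u=\alpha-\beta$. If $u\notin[0,L]$, then (2) implies (3) for every invertible map. So assume $u\in[0,L]$, and set

$$\kappa=2pc,\qquad M=\left\lceil\frac{70\ln(8/\delta)}{\kappa\varepsilon}\right\rceil,\qquad L_0=\lfloor L/M\rfloor,\qquad\rho=\frac1{\cosh(\kappa/2)}.$$

Choose $t_0=O(M)$ with $\rho^{t_0-1}\le e^{-\kappa M}$. Let $q$ be the least power of two with $q\ge4Mt_0/\delta$, so that $\log q=O(M)$. If $L_0<\max\{L_*,\log q\}$, then $L=O(M^2)$, and the identity map works with $B\ge L$.

Otherwise, divide the window into $M$ blocks of length $L_0$ and a remainder. In step $t=1,\dots,t_0$, apply Proposition 2.2 to blocks $i,i+1$ for every $1\le i<M$ with $i\equiv t\bmod2$. Use one fresh seed per step. The total seed length is $O(M^2)$.

*1) Height bounds.* We refine $Y$ into classes. After $t$ steps, each class carries numbers $r_0,\dots,r_M$ such that its heights satisfy

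$$H_{Q+iL_0}\le\beta+r_i+M+t(\log q+2),\qquad0\le r_{i-1}-r_i\le L_0.\tag{19}$$

Initially there is one class, with $r_i=\min\{u,(M-i)L_0\}$.

At each step, apply Proposition 2.2 to each class and each active pair of blocks. Discard the strings lying outside $Y_0$ for some pair. Let $\xi_i$ indicate membership in $Y_1$ for pair $i$, and split the class according to these indicators. With $w=r_{i-1}-r_{i+1}$, update

$$r_i\leftarrow\frac{r_{i-1}+r_{i+1}}2-\xi_ic\min\{w,2L_0-w\}.\tag{20}$$

Since $c\le1/2$, this preserves (19). The endpoints $r_0$ and $r_M=0$ stay fixed. At most $2^{Mt_0}$ classes arise, and the expected discarded fraction is at most $2Mt_0/q\le\delta/2$.

*2) An exponential moment.* Follow a uniformly random string of $Y$. Given its current class and the earlier seeds, $\xi_i=1$ with probability at least $p$. We claim that the updated value satisfies

$$\mathbb E\,e^{\kappa r_i/L_0}\le\frac{e^{\kappa r_{i-1}/L_0}+e^\kappa e^{\kappa r_{i+1}/L_0}}{1+e^\kappa}.\tag{21}$$

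Divide both sides by $e^{\kappa(r_{i-1}+r_{i+1})/(2L_0)}$, and put $\nu=\min\{w,2L_0-w\}/L_0\in[0,1]$. The left side becomes at most

$$1-p(1-e^{-\kappa c\nu})\le1-p\kappa c\nu/2=1-\kappa^2\nu/4.$$

The right side becomes $\cosh(\kappa(1-\nu)/2)/\cosh(\kappa/2)$. This is at least $e^{-\kappa^2\nu/4}$, because the derivative of $\ln\cosh$ is at most $\kappa/2$ on $[0,\kappa/2]$. This proves (21).

Put $X_i=e^{\kappa r_i/L_0}-1\ge0$, with $X_i=0$ once the string is discarded. Let $X_*=e^{\kappa r_0/L_0}-1$. By (21), an updated $\mathbb EX_i$ is at most the weighted average

$$\frac{\mathbb EX_{i-1}+e^\kappa\,\mathbb EX_{i+1}}{1+e^\kappa}.$$

This averaging fixes the sequence $e^{-\kappa i}$ and multiplies the sequence $e^{-\kappa i/2}$ by $\rho$. Initially $X_i\le X_*$. By induction,

$$\mathbb EX_i\le X_*\big(e^{-\kappa i}+\rho^te^{\kappa(M-i)/2}\big)$$

holds at the endpoints and at the indices updated in step $t$. At the end, therefore, $\mathbb EX_i\le2X_*e^{-\kappa i}$ for all $i$.

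Fix $i\ge M/10$ with $r_0\le(i+1)L_0$, and put $A=(4/\delta)e^{-\kappa i}\le1$. By Markov's inequality, outside an event of probability at most $\delta/2$, a surviving string satisfies

$$\kappa r_i/L_0\le\phi(\kappa r_0/L_0),\qquad\phi(s)=\ln(1-A+Ae^s).$$

The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(\kappa(i+1))\le\ln(8/\delta)$. Hence

$$r_i\le\frac{\ln(8/\delta)}{\kappa(i+1)}\,r_0\le\frac{\varepsilon r_0}7.\tag{22}$$

*3) The required cut.* Suppose $u\le P$, and take $i=\lfloor P/L_0\rfloor$. Then $i\ge M/10$ and $r_0\le(i+1)L_0$. Also $r_0\le u\le7\min\{u,L-u\}$. By (19) and (22), every class satisfying (22) has

$$H_{Q+P}\le\beta+\varepsilon\min\{u,L-u\}+O(M^2).$$

Suppose instead that $u>P$. The reflected sequence

$$\tilde r_k=r_{M-k}+(M-k)L_0-r_0$$

obeys (20) and the same increment bounds, with $\tilde r_M=0$. Take $k=M-\lceil P/L_0\rceil$. Since $L_0,M\ge100$, we have $k\ge M/10$. Also $\tilde r_0\le(k+1)L_0$ and $\tilde r_0\le L-u\le7\min\{u,L-u\}$. Applying (22) to $\tilde r_k$ and using (2) gives

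$$H_{Q+P}\le\beta+u-P+\varepsilon\min\{u,L-u\}+O(M^2).$$

In either case, the classes satisfying the bound contain an expected fraction at least $1-\delta$ of $Y$. Taking their union adds at most $Mt_0=O(M^2)$ to the height. This proves (3) with $B=O(M^2)$. ∎

## Appendix C: Proof of Lemma 2.4

Let $T$ be the support of $\mathbf x$. Let $\mathbf z$ be supported in $T$, with at most $j$ nonzero entries outside $T^k$. For $k\le l<I$, put $\mu=\|\mathbf\Phi'\mathbf r^l\|_\infty$ and $\mathbf w=\mathbf\Phi(\mathbf z-\mathbf x^l)$. The residual is orthogonal to the selected columns, so $\langle\mathbf r^l,\mathbf w\rangle\le\mu\sqrt{j/\alpha}\,\|\mathbf w\|_2$. Hence

$$E_l:=\|\mathbf r^l\|_2^2-\|\mathbf y-\mathbf{\Phi z}\|_2^2=2\langle\mathbf r^l,\mathbf w\rangle-\|\mathbf w\|_2^2\le j\mu^2/\alpha.$$

One iteration lowers the squared residual by at least $\mu^2$. Therefore

$$E_{l+1}\le(1-\alpha/j)E_l.\tag{23}$$

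Divide the run into phases, and put $\theta=\sqrt\alpha/(4K)$. At the start $k$ of a phase, let $\zeta_1\ge\zeta_2\ge\cdots$ be the magnitudes of $\mathbf x$ on $T\setminus T^k\ne\emptyset$, padded with zeros. Take the least $a\ge0$ with $\zeta_{2^{a+1}}<\theta\zeta_{2^a}$, and write $\zeta=\zeta_{2^a}>0$.

Let $\mathbf z$ agree with $\mathbf x$ on $T^k$ and on the $2^{a+1}$ largest remaining entries, and vanish elsewhere. Since the columns have unit norm,

$$\|\mathbf y-\mathbf{\Phi z}\|_2\le\|\mathbf v\|_2+K\theta\zeta,\qquad\|\mathbf r^k\|_2\le\|\mathbf v\|_2+K\theta^{-a}\zeta.$$

The phase lasts $2^aI/K$ iterations. By (23) with $j=2^{a+1}$, its final residual satisfies

$$\|\mathbf r\|_2\le\|\mathbf y-\mathbf{\Phi z}\|_2+\theta^{a+1}\|\mathbf r^k\|_2\le\tfrac54\|\mathbf v\|_2+\tfrac12\sqrt\alpha\,\zeta.$$

If one of the $2^a$ largest remaining entries is still unselected, the lower isometry bound gives $\sqrt\alpha\,\zeta\le\|\mathbf r\|_2+\|\mathbf v\|_2$. Then $\|\mathbf r\|_2\le4\|\mathbf v\|_2$, and no further phase is needed.

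Otherwise the phase has selected at least $2^a$ new support indices, at a cost of at most $I/K$ iterations each. Since $2^a\le|T\setminus T^k|$, all phases fit within $I$ iterations. Once all of $T$ is selected, the residual norm is at most $\|\mathbf v\|_2$.

Residual norms do not increase, so $\|\mathbf r^I\|_2\le4\|\mathbf v\|_2$ in every case. Hence $\sqrt\alpha\,\|\mathbf x^I-\mathbf x\|_2\le5\|\mathbf v\|_2$. ∎
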